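# A Semicircle Law for Observational Constraints in Collaborative Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In collaborative active learning, an agent whose experiments cannot reach its target relies on collaborators whose experiments can. We ask for the *exchange rate* of this trade: how many of its own experiments would the agent need to match a single one at the target? For a Gaussian process with the squared exponential kernel, in any dimension, the answer for the most favourable support is $\varepsilon^{-\pi^2+o(1)}$. Here $\varepsilon\to0$ is the largest prior correlation between support and target. More generally, we determine the best information gain about a point from $m$ experiments at distance at least $\delta$, uniformly in $\delta$ and within $O(\log\log m)$. It is the on-target information gain times a tail probability of the semicircle distribution. We also identify the limiting posterior covariance at the distance where this tail vanishes. As a consequence, the coordinated acquisition function of Xu et al. (2023) is eventually *individually rational* for every agent whose target is separated from its own support but lies within the supports of the others.

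## 1 INTRODUCTION

Researchers are often unable to run experiments where they most need answers. Xu et al. (2023) model this in their *collaborative active learning* (CAL) framework. Each agent has a *support* where it can collect data and a *target* that it wants to learn about. Its benefit is the *information gain* (IG) on the target under a Gaussian process (GP). A collaboration satisfies *individual rationality* (IR) if no agent could obtain more IG alone.

Checking IR requires knowing what an agent can do alone. Xu et al. (2023, Proposition 1) bound this using the distance $\delta$ from support to target and the largest kernel value $\varepsilon_{\mathcal K}$ between them. Their bound is finite only for budgets $m<\varepsilon_{\mathcal K}^{-2}$. At the other extreme, under the squared exponential kernel, exact data on any interval determine the whole function (Vazquez and Bect, 2010; Yarotsky, 2013). Distance therefore makes learning expensive without making it impossible.

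This raises the question of *how many of an agent's own experiments one on-target experiment is worth*. We show that a budget $m$ with noise variance $\lambda$ has a sharp *horizon* of $\sqrt{2\log(m/\lambda)}/\pi$ lengthscales. Almost nothing can be learnt well beyond it, and within it the best IG follows a semicircle law. The resulting exchange rate is $\varepsilon_{\mathcal K}^{-\pi^2+o(1)}$.

A second question is *what an agent knows at its horizon*. The GP is white noise smoothed by a Gaussian. For supports formed from half-spaces, we show that in the limit the agent learns this noise up to the horizon and none of it beyond. This gives the value of every coalition of such agents.

Our contributions are the following:

- We prove the semicircle law, with matching upper and lower bounds for a point target in every dimension (Sec. 3.1);
- We derive the limiting posterior at the horizon and the exchange rate, including its second-order term (Sec. 3.2); and
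- We show that pooling can turn bounded individual IGs into an arbitrarily large one, and we give a condition for IR that can be checked from the supports and targets alone (Sec. 3.3).

## 2 PRELIMINARIES

**GP and information gain.** Let $f$ be a centred GP on $\mathbb R^d$ with kernel $\mathcal K(x,x'):=\exp(-|x-x'|^2/2)$. Other lengthscales and prior variances follow by rescaling. Observations carry independent $\mathcal N(0,\lambda)$ noise, with $\lambda>0$ fixed. The acquired data $X$ form a finite multiset, and a target $\mathcal T$ is a finite set. Write $K_{\mathcal T}$ and $\Sigma_{\mathcal T|X}$ for the prior and posterior covariances on $\mathcal T$, and $\sigma_X^2(x)$ for the posterior variance at $x$. Then
$$\mathrm{IG}(\mathcal T;X):=\tfrac12\log\big(\det K_{\mathcal T}/\det\Sigma_{\mathcal T|X}\big).\tag{1}$$
For a support $\mathcal S$, let $\mathrm{IG}^*(\mathcal T;\mathcal S,m)$ be the supremum of Eq. (1) over all $X$ consisting of $m$ points of $\mathcal S$. The largest support with observational constraint $\delta$ is $\mathcal S_\delta:=\{x:\operatorname{dist}(x,\mathcal T)\ge\delta\}$. For it, $\varepsilon_{\mathcal K}=e^{-\delta^2/2}$.

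**Coordinated acquisition.** Agent $i\in N:=\{1,\dots,n\}$ has support $\mathcal S_i$, target $\mathcal T_i$ and sharing coefficient $\beta_i>0$, where $\sum_i1/\beta_i=1$. Starting from no data, iteration $k$ of Xu et al. (2023) adds one point per agent:
$$X_{N,k}:=X_{N,k-1}\cup\operatorname*{argmax}_{\vec x\in\mathcal S_1\times\dots\times\mathcal S_n}\ \sum_i\mathrm{IG}(\mathcal T_i;X_{N,k-1}\cup\vec x)/\beta_i.\tag{2}$$
Write $\mathrm{IG}_{i,k}:=\mathrm{IG}(\mathcal T_i;X_{N,k})$.

**Horizon.** Define
$$h:=\sqrt{\tfrac12\log(m/\lambda)},\qquad \rho_m:=\frac{2h}{\pi},\qquad \operatorname{sc}(r):=\frac4\pi\int_{\min(r,1)}^1\sqrt{1-s^2}\,ds.$$
We assume $h\ge2$ throughout. Measuring a point target directly $m$ times gives IG $\frac12\log(1+m/\lambda)=h^2+o(1)$. We call $\rho_m$ the *horizon*. The number $\operatorname{sc}(r)$ is the mass that the semicircle distribution on $[-1,1]$ puts outside $[-r,r]$. Finally, $Z\sim\mathcal N(0,\mathbf I_d)$.

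## 3 THE EXCHANGE RATE OF COLLABORATION

We first treat a single agent (Secs. 3.1 and 3.2) and then a collaboration (Sec. 3.3). All proofs are in Appendix A. None uses conditional independence or submodularity.

### 3.1 A Semicircle Law for Learning Without Collaboration

**Proposition 1 (Semicircle law).** Let $D$ be the radius of the smallest ball containing $\mathcal T$. There is a constant $C=C(d,\lambda,\mathcal T)$ such that, for all $\delta>0$ and all budgets $m$,
$$|\mathcal T|\,h^2\operatorname{sc}\!\Big(\frac{\delta+D}{\rho_m}\Big)-C\log h\ \le\ \mathrm{IG}^*(\mathcal T;\mathcal S_\delta,m)\ \le\ |\mathcal T|\,h^2\operatorname{sc}\!\Big(\frac{\delta}{\rho_m}\Big)+C\log h.$$
In particular, for singleton $\mathcal T$ and uniformly in $\delta$,
$$\mathrm{IG}^*(\mathcal T;\mathcal S_\delta,m)=\tfrac12\log(m/\lambda)\,\operatorname{sc}(\delta/\rho_m)+O(\log\log m).$$

The upper bound applies to every support at distance at least $\delta$ from the target. For a singleton, the best posterior precision is $(m/\lambda)^{\operatorname{sc}(\delta/\rho_m)}$ up to a power of $\log m$, and the dimension enters only through that power. If $\delta$ is fixed, the constraint costs $\delta\sqrt{2\log m}+O(\log\log m)$ nats. If $\delta$ is half the horizon, the agent keeps asymptotically about 39% of the on-target IG.

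The proof rests on a correspondence with entire functions. A function that the agent cannot detect is nearly supported in the $\delta$-ball, so its Fourier transform is nearly entire of exponential type. The prior forces this transform to decay like a Gaussian until it meets the noise level. The semicircle tail measures how large such a transform can be at the origin.

### 3.2 The Posterior at the Horizon

Near the horizon, the error term in Proposition 1 dominates. The next result gives the exact limit there.

**Proposition 2 (Posterior at the horizon).** Let $A=\bigcap_jH_j$ be the intersection of a nonempty family of closed half-spaces, and suppose $A$ has nonempty interior. Let $m\to\infty$ along any sequence, with closed supports $\mathcal S^{(m)}$ such that, for some $\eta_m\to0$,
$$\bigcup_j\{x:\operatorname{dist}(x,H_j)\ge\rho_m+\eta_m\}\ \subseteq\ \mathcal S^{(m)}\ \subseteq\ \{x:\operatorname{dist}(x,A)\ge\rho_m-\eta_m\}.$$
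For any target $\mathcal T$, define $K^A_{\mathcal T}[t,t']:=\mathcal K(t,t')\Pr[(t+t'+Z)/2\in A]$. Then
$$\mathrm{IG}^*(\mathcal T;\mathcal S^{(m)},m)\to\tfrac12\log\big(\det K_{\mathcal T}/\det K^A_{\mathcal T}\big).$$
Moreover, there are data $X_m$ of $m$ points of $\mathcal S^{(m)}$, not depending on $\mathcal T$, with $\Sigma_{\mathcal T|X_m}\to K^A_{\mathcal T}$.

To interpret this, write $f$ as white noise convolved with a multiple of $e^{-|x|^2}$. Then $K^A_{\mathcal T}$ is the covariance that remains after the white noise is revealed outside $A$. The data $X_m$ come from uncertainty sampling, so attaining the limit requires no knowledge of the target.

**Corollary 1 (Exchange rate).** Let $\mathcal T$ be a singleton and fix $\tau>0$. Let $m(\delta)$ be the least budget with $\mathrm{IG}^*(\mathcal T;\mathcal S_\delta,m)\ge\tau$, and let $R$ solve $\Pr[|Z|\le2R]=e^{-2\tau}$. As $\delta\to\infty$,
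$$m(\delta)=\lambda\exp\!\Big(\frac{\pi^2}{2}\big(\delta-R+o(1)\big)^2\Big)=\varepsilon_{\mathcal K}^{-\pi^2+o(1)}.$$
If the support is instead a half-space at distance $\delta$, the same formula holds with $R\in\mathbb R$ solving $\Pr[Z_1\le2R]=e^{-2\tau}$.

Taking $\tau=\frac12\log(1+1/\lambda)$ gives the worth of one on-target experiment. The exponent $\pi^2$ is the same whether the agent surrounds its target or faces it from one side.

### 3.3 Consequences for Collaboration

**Corollary 2 (Value of a coalition).** Let $H_1,\dots,H_n$ be closed half-spaces whose intersection has nonempty interior. Give agent $j$ the support $\{x:\operatorname{dist}(x,H_j)\ge\rho_m\}$ and the budget $m$. As $m\to\infty$, the best IG that a nonempty coalition $J\subseteq N$ can obtain on a point $t$ tends to
$$-\tfrac12\log\Pr\Big[t+Z/2\in\bigcap_{j\in J}H_j\Big].$$

For instance, take $d=1$, $t=0$, $H_1=(-\infty,R]$ and $H_2=[-R,\infty)$ with $R>0$. In the limit, either agent alone gains less than half a bit. Together they gain $-\frac12\log\Pr[|Z|\le2R]$, which is unbounded as $R\to0$. Hence IG under this kernel is not subadditive up to any constant factor, even on the line.

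The sufficient condition for IR in Xu et al. (2023, Proposition 3) asks the *acquired data* to cover the target, and they note that this is hard to enforce within Eq. (2). With Proposition 1, it is enough that the *supports* cover it.

**Proposition 3 (Individual rationality).** Suppose that the supports are nonempty and compact, that $\mathcal T_i\subseteq\bigcup_j\mathcal S_j$, and that $\operatorname{dist}(\mathcal S_i,\mathcal T_i)\ge\delta>0$. Then Eq. (2) gives $\big|\mathrm{IG}_{i,m}-|\mathcal T_i|h^2\big|\le C\log h$ and
$$\mathrm{IG}_{i,m}-\mathrm{IG}^*(\mathcal T_i;\mathcal S_i,m)\ \ge\ |\mathcal T_i|\,h^2\big(1-\operatorname{sc}(\delta/\rho_m)\big)-C\log h,$$
where $C$ depends only on $d,\lambda,n,\beta_i$ and the targets. In particular, IR holds for agent $i$ whenever $h\min(\delta,h)\ge C\log h$.

Eq. (2) does not depend on the budget, so IR holds at every sufficiently late iteration, for any sharing coefficients. The semicircle thus divides the on-target IG into two parts. The tails bound what the agent can obtain alone, and the centre is a guaranteed gain from collaborating.

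## 4 RELATED WORK

**Active learning with a target.** Xu et al. (2023) introduced CAL and its distance-based observational constraint. Hübotter et al. (2024) study a single learner whose target may lie outside its support, and analyse convergence to the variance left after observing the entire support. For the squared exponential kernel, that variance is zero whenever the support has an interior point. Our results quantify the budget needed to make progress towards it. The variance bounds in Lemma 6(i) and Proposition 3 follow the argument of Srinivas et al. (2010).

**Extrapolation with analytic kernels.** Vazquez and Bect (2010) show that the posterior variance can vanish away from the data. Yarotsky (2013) determines it up to a factor $e^{O(m)}$ for $m$ noiseless observations in a fixed interval. Karvonen and Oates (2026) argue that such small variances make the kernel a poor choice, mainly for interpolation. Optimal errors for extrapolation from perturbed data are known for functions analytic in an ellipse (Demanet and Townsend, 2019), for entire functions seen through a decaying window (Batenkov et al., 2019), and in Hardy spaces (Grabovsky and Hovsepyan, 2020). To our knowledge, neither the semicircle law nor the limit in Proposition 2 appears in this literature.

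**Prediction theory and entire functions.** Prediction from a half-line is classically solved by spectral factorisation, and interpolation across a gap is tied to functions of exponential type (Dym and McKean, 1976). We use both ideas. In particular, the multiplier in Appendix A.4 is a whitening filter for a Gaussian spectrum with a noise floor. Rounding a continuous density of zeros, as in Lemma 5, is standard in the theory of multipliers (Koosis, 1992). The square-root substitution there is the one familiar from the Kaiser–Bessel window.

## 5 DISCUSSION AND CONCLUSION

We have determined the cost of an observational constraint under the squared exponential kernel. An agent's reach grows as $\sqrt{2\log m}/\pi$, its best IG within that reach follows a semicircle law, and one on-target experiment replaces $\varepsilon_{\mathcal K}^{-\pi^2+o(1)}$ of its own. The reach grows slowly: the formula gives about 1.7 lengthscales at $m/\lambda=10^6$ and 2.7 at $10^{16}$. It would be interesting to find the corresponding laws for other analytic kernels and for supports that are small compared with the horizon.

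## A PROOFS AND DERIVATIONS

Let $B(r)$ be the closed ball of radius $r$ about the origin. Constants $C$ may change between occurrences. They never depend on $m$, $\delta$, the supports, or the parameter $a$ below. Since $h\ge2$, a factor $h^C$ absorbs constants.

We use the unitary Fourier transform $\hat w(\xi):=\pi^{-d/2}\int w(x)e^{-2i\xi\cdot x}dx$. Let $G(x):=(2/\pi)^{d/4}e^{-|x|^2}$ and $G_x:=G(\cdot-x)$. Then $\hat G=G$ and $\langle G_x,G_{x'}\rangle=\mathcal K(x,x')$. For real $w\in L^2(\mathbb R^d)$, define
$$g_w(x):=\langle w,G_x\rangle=\int G(\xi)\hat w(\xi)e^{2i\xi\cdot x}d\xi,\qquad Q_X(w):=\|w\|_2^2+\frac1\lambda\sum_{x\in X}g_w(x)^2.$$

### A.1 Useful Lemmas - Existing Results

**Lemma 1 (Variational formula).** For $c\in\mathbb R^{\mathcal T}$,
$$c^\top\Sigma_{\mathcal T|X}\,c=\max_{Q_X(w)\le1}\Big(\sum_{t\in\mathcal T}c_tg_w(t)\Big)^2.$$
Moreover,
$$\tfrac12\log\det K_{\mathcal T}-\sum_{t\in\mathcal T}\log\sigma_X(t)\ \le\ \mathrm{IG}(\mathcal T;X)\ \le\ \tfrac{|\mathcal T|}2\log(1+|X|/\lambda).\tag{3}$$

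*Proof.* By the Woodbury identity, $\Sigma_{\mathcal T|X}[t,t']=\langle G_t,P^{-1}G_{t'}\rangle$, where $P$ is the operator of the form $Q_X$. The formula follows from Cauchy–Schwarz. The left side of Eq. (3) is Hadamard's inequality. The right side follows from $Q_X(w)\le(1+|X|/\lambda)\|w\|_2^2$. □

**Lemma 2 (Srinivas et al., 2010, Lemma 5.3 and Theorem 5).** For $X_k=\{x_1,\dots,x_k\}$,
$$\sum_{k=1}^m\log\big(1+\sigma^2_{X_{k-1}}(x_k)/\lambda\big)=\log\det(\mathbf I+K_{X_m}/\lambda).$$
If $X_m$ lies in a unit cube, this is at most $C\log^{d+1}(2+m)$.

**Lemma 3 (Paley–Wiener and Phragmén–Lindelöf theorems; see Hörmander, 1983; Koosis, 1988).**

(a) An entire function on $\mathbb C^d$ that is $O(e^{2r|\xi|})$ and grows at most polynomially on $\mathbb R^d$ is the Fourier transform of a distribution supported in $B(r)$.

(b) Suppose $q\in L^2(\mathbb R^d)$ vanishes for $x_1>\alpha$. This property is preserved when $\hat q$ is multiplied by the boundary values of a function of $\xi_1$ that is bounded and analytic for $\operatorname{Im}\xi_1>0$.

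(c) If $F$ is bounded and analytic on a domain $\Omega\subsetneq\mathbb C$ and $\limsup|F|\le M$ at every finite boundary point, then $|F|\le M$ on $\Omega$.

### A.2 Useful Lemmas - Our Results

Both directions of both main results use one function. For $a>0$ and $\operatorname{Re}z>0$, with principal branches, let
$$\Lambda_a(z):=z^2+\frac2\pi\Big[az-(z^2+a^2)\arctan\frac za\Big]=-a^2+\frac2\pi\Big[az+(z^2+a^2)\arctan\frac az\Big].\tag{4}$$

**Lemma 4 (The potential).**

(a) $\Lambda_a$ extends continuously to $\operatorname{Re}z\ge0$, with $\Lambda_a(0)=0$ and $\operatorname{Re}\Lambda_a(iy)=-\min(y^2,a^2)$ for real $y$.

(b) For fixed $a$, $\Lambda_a(z)-4az/\pi$ is bounded. For $|z|\le a/2$, $|\Lambda_a(z)-z^2|\le C|z|^3/a$.

(c) $|\Lambda_a'(z)|\le Ca(1+\log^+(a/\operatorname{Re}z))$. For real $z>0$, $0\le\Lambda_a'(z)\le\min(2z,4a/\pi)$.

(d) If $b\ge0$ and $a^2+b^2=h^2$, then $b^2-\Lambda_a(b)=h^2\operatorname{sc}(a/h)$.

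(e) Let $\nu(s):=\frac2{\pi^2}\int_0^sy\log\big|\frac{a+y}{a-y}\big|\,dy$. Then $\nu$ increases to infinity, $\nu(s)\le C\min(s^3/a,\,as)$, and
$$\Lambda_a(z)=\int_0^\infty\log(1+z^2/s^2)\,d\nu(s).$$

*Proof.* (a) The factor $z^2+a^2$ removes the logarithmic singularities at $\pm ia$. At $z=iy$, the first bracket in Eq. (4) is imaginary if $|y|<a$, and the second is imaginary if $|y|>a$.

(b) Expand the second expression at infinity and the first at zero.

(c) We have $\Lambda_a'(z)=\frac4\pi z\arctan(a/z)$, which gives the real bounds. For the complex bound, use the power series when $|z|\ge2a$, and $\arctan(a/z)=\frac1{2i}\log\frac{z+ia}{z-ia}$ otherwise.

(d) With $r=a/h$, both sides equal $\frac{2h^2}\pi(\arccos r-r\sqrt{1-r^2})$.

(e) For $a=1$, $\nu'$ is positive and locally integrable, is $O(s^2)$ at zero, and tends to $4/\pi^2$ at infinity. Scaling gives the claims about $\nu$. Next, $L(\zeta):=\log\frac{\zeta+a}{\zeta-a}$ is analytic in the upper half-plane and $O(1/|\zeta|)$ at infinity. For real $z>0$, the residue theorem gives
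$$\int_0^\infty\frac{s}{s^2+z^2}\log\Big|\frac{a+s}{a-s}\Big|\,ds=\frac12\operatorname{Re}\int_{\mathbb R}\frac{sL(s)}{s^2+z^2}\,ds=\frac\pi2\operatorname{Re}[iL(iz)]=\pi\arctan\frac az.$$
Hence the two sides of the claimed identity have the same derivative on $z>0$. Both vanish at zero and are analytic for $\operatorname{Re}z>0$, so they agree. □

**Lemma 5 (A multiplier).** Let $0<a\le h$ and $b:=\sqrt{h^2-a^2}$. There is a radial function $\Psi\ge0$ on $\mathbb R^d$, the Fourier transform of a distribution supported in $B(2a/\pi)$, such that:

(i) $\Psi(\xi)\le h^C(1+|\xi|^2)\,e^{-\min(|\xi|^2,h^2)}$;

(ii) if $b\ge1$, then $\Psi(\xi)\ge h^{-C}e^{-h^2\operatorname{sc}(a/h)}$ for $|\xi|\le1$;

(iii) if $a=h\to\infty$, then $\Psi(\xi)e^{|\xi|^2}\to1$ uniformly on $|\xi|\le h^{1/4}$.

*Proof.* Define $s_k$ by $\nu(s_k)=2k$, and set
$$E(z):=\prod_{k\ge1}(1+z^2/s_k^2)^2,\qquad\Psi(\xi):=e^{-b^2}E\big(\sqrt{b^2-\xi\cdot\xi}\big).$$
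The product converges because $s_k\ge k/(Ca)$. Since $E$ is even, $\Psi$ is entire, and it is nonnegative on $\mathbb R^d$.

Let $\theta:=\nu-2\lfloor\nu/2\rfloor$, so that $0\le\theta\le\min(2,\nu)$. For $\operatorname{Re}z>0$, let $\ell(s):=\log|1+z^2/s^2|$. Lemma 4(e) and integration by parts give
$$\log|E(z)|-\operatorname{Re}\Lambda_a(z)=\int_0^\infty\theta(s)\ell'(s)\,ds.\tag{5}$$

*Real arguments.* For $z>0$, Eq. (5) reads
$$\Lambda_a(z)-\log E(z)=\int_0^\infty\frac{2z^2\theta(s)}{s(s^2+z^2)}\,ds\ \ge0.\tag{6}$$
For $z\le h$, this is at most $C\log h$: use $\theta\le Chs$ when $s<1/h$, and $\theta\le2$ otherwise.

*Imaginary arguments.* Take $z=1/h+iy$. The function $u\mapsto|1+z^2u|$ on $u\ge0$ is convex and equals $1$ at zero. It also satisfies
$$|1+z^2u|=|z|\,|1/z+zu|\ge|z|\operatorname{Re}(1/z)=(1+h^2y^2)^{-1/2}.$$
So the total increase of $\ell$ is at most $\frac12\log(1+h^2y^2)$, and Eq. (5) is at most $\log(1+h^2y^2)$. Comparing factors gives $E(iy)\le|E(z)|$. Integrating Lemma 4(c) gives $|\Lambda_a(z)-\Lambda_a(iy)|\le C\log h$. Therefore, by Lemma 4(a),
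$$E(iy)\le h^C(1+y^2)e^{-\min(y^2,a^2)}.\tag{7}$$

*Conclusion.* For $|\xi|\le b$, (i) follows from Eq. (6) and $\Lambda_a(z)\le z^2$. For $|\xi|>b$, it follows from Eq. (7) with $y^2=|\xi|^2-b^2$. For complex $\xi$,
$$|\Psi(\xi)|\le E(b+|\xi|)\le e^{4a(b+|\xi|)/\pi},$$
so Lemma 3(a) gives the claimed support.

For (ii), put $z=\sqrt{b^2-|\xi|^2}$. Lemma 4(c) gives $\Lambda_a(z)\ge\Lambda_a(b)-1$. Now use the upper bound on Eq. (6) and Lemma 4(d).

For (iii), divide Eq. (6) by $z^2$ and let $z\to0$. Since $\theta\le\min(2,Cs^3/h)$, we get
$$0\le1-2\sum_ks_k^{-2}=\int_0^\infty2\theta(s)s^{-3}ds\le Ch^{-2/3}.$$
Also $s_k\ge(kh)^{1/3}/C$. Expanding the logarithm of $\Psi(\xi)=\prod_k(1-|\xi|^2/s_k^2)^2$ for $|\xi|\le h^{1/4}$ and large $h$ gives
$$\log\Psi(\xi)+|\xi|^2=O\big(|\xi|^2h^{-2/3}+|\xi|^4h^{-4/3}\big)=o(1).\qquad\square$$

**Functions that the data cannot detect.** For real $\phi\in C_c^\infty(\mathbb R^d)$, define the real function $w_\phi$ by
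$$\hat w_\phi(\xi):=\Psi(\xi)e^{|\xi|^2}\hat\phi(\xi)\mathbf 1_{|\xi|\le h}.$$
Then $g_{w_\phi}(x)=G(0)\int_{|\xi|\le h}\Psi\hat\phi\,e^{2i\xi\cdot x}d\xi$. The same integral over all of $\mathbb R^d$ vanishes outside $\operatorname{supp}\phi+B(2a/\pi)$. Thus Lemma 5(i) gives
$$|g_{w_\phi}(x)|\le h^Ce^{-h^2}\int_{|\xi|>h}|\xi|^2|\hat\phi(\xi)|\,d\xi\qquad\text{for }x\notin\operatorname{supp}\phi+B(2a/\pi).\tag{8}$$

**Lemma 6 (Uncertainty sampling).** Let $\mathcal S$ be a closed set meeting $B(2h^2)$. Form $X$ by choosing, $m$ times in succession, a point of largest posterior variance in $\mathcal S\cap B(2h^2)$. For $w$ with $Q_X(w)\le1$, set
$$\tilde g(x):=g_w(x)e^{-|x|^2/h^2},\qquad q:=\tilde g\,\mathbf 1_{\mathbb R^d\setminus\mathcal S},\qquad\kappa:=h^2/(1+h^2).$$
Then, for a constant $C_0=C_0(d,\lambda)$:

(i) $\|\tilde g-q\|_1+\|\tilde g-q\|_2\le h^{C_0}e^{-h^2}$;

(ii) the Fourier transform of $\tilde g$ is $e^{-\kappa|\xi|^2}v(\xi)$, where $\|v\|_2\le C$ and $\|v\|_\infty\le h^C$.

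*Proof.* (i) Let $\bar\sigma\le1$ be the maximum of $\sigma_X$ on $\mathcal S\cap B(2h^2)$. Variances decrease as data are added, so each summand in Lemma 2 is at least $\log(1+\bar\sigma^2/\lambda)\ge\bar\sigma^2\log(1+1/\lambda)$. Partition $X$ among $h^C$ unit cubes. Fischer's determinant inequality and Lemma 2 bound the sum by $h^C$. Hence $\bar\sigma^2\le h^C/m$.

Lemma 1 now gives $|g_w|\le h^Ce^{-h^2}$ on $\mathcal S\cap B(2h^2)$. Outside $B(2h^2)$, the bound $|g_w|\le1$ gives $|\tilde g(x)|\le e^{-2h^2}e^{-|x|^2/(2h^2)}$. Integrating proves (i).

(ii) The transform equals
$$G(0)h^d\int e^{-|\omega|^2-h^2|\xi-\omega|^2}\hat w(\omega)\,d\omega=e^{-\kappa|\xi|^2}G(0)h^d\int e^{-(1+h^2)|\omega-\kappa\xi|^2}\hat w(\omega)\,d\omega.$$
The last convolution kernel, including the factor $h^d$, has $L^1$ norm at most $C$ and $L^2$ norm at most $h^C$. Apply Young's inequality with $\|\hat w\|_2\le1$ and $\kappa\ge4/5$. □

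We will also use the inequality $\kappa|\xi|^2\ge\min(|\xi|^2,h^2)-1$.

### A.3 Proof of Proposition 1

**Upper bound.** The function $\operatorname{sc}$ is $4/\pi$-Lipschitz. If $\delta\le2/h$, then $h^2\operatorname{sc}(\delta/\rho_m)\ge h^2-4$, and Eq. (3) suffices. Otherwise, apply Lemma 5 with
$$a:=\min\Big(\frac\pi2\big(\delta-1/h\big),\sqrt{h^2-1}\Big).$$
Then $b\ge1$ and $p:=h^2\operatorname{sc}(a/h)\le h^2\operatorname{sc}(\delta/\rho_m)+2$.

Fix a real, even, smooth $\phi_0$ supported in $B(1/2)$, with $\hat\phi_0\ge0$ everywhere and $\hat\phi_0\ge1$ on $B(1)$. A multiple of the self-convolution of an even nonnegative bump in $B(1/4)$ will do. Let $\phi(x):=h^d\phi_0(hx)$, so that $\hat\phi(\xi)=\hat\phi_0(\xi/h)$. By Lemma 5(i) and Eq. (8),
$$\|w_\phi\|_2\le h^C,\qquad|g_{w_\phi}(x)|\le h^Ce^{-h^2}\quad\text{for }|x|\ge\delta.$$

Let $X$ consist of any $m$ points of $\mathcal S_\delta$. For a unit vector $c\in\mathbb R^{\mathcal T}$, put $w:=\sum_tc_tw_\phi(\cdot-t)$. Since $m/\lambda=e^{2h^2}$, we have $Q_X(w)\le h^C$. On the other hand,
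$$\sum_tc_tg_w(t)=G(0)\int_{|\xi|\le h}\Psi(\xi)\hat\phi(\xi)\Big|\sum_tc_te^{2i\xi\cdot t}\Big|^2d\xi\ \ge\ h^{-C}e^{-p}.$$
Here we restricted the nonnegative integrand to $B(1)$, and used Lemma 5(ii) and the linear independence of the exponentials on $B(1)$. Lemma 1 gives $\Sigma_{\mathcal T|X}\succeq h^{-C}e^{-2p}\mathbf I$. Hence $\mathrm{IG}(\mathcal T;X)\le|\mathcal T|p+C\log h$.

**Lower bound.** Translate so that $\mathcal T\subseteq B(D)$. If $\delta+D\ge\rho_m$, the claim follows from $\mathrm{IG}\ge0$. Otherwise, set
$$a:=\frac\pi2(\delta+D)<h,\qquad b:=\sqrt{h^2-a^2},\qquad p:=b^2-\Lambda_a(b)=h^2\operatorname{sc}\Big(\frac{\delta+D}{\rho_m}\Big).$$
Take $X$ from Lemma 6 with $\mathcal S=\mathcal S_\delta$, and take any $w$ with $Q_X(w)\le1$. Then $q$ is supported in $B(2a/\pi)$, and Lemma 6 gives
$$|\hat q(\xi)|\le h^Ce^{-\min(|\xi|^2,h^2)}\qquad(\xi\in\mathbb R^d).\tag{9}$$

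Let $\Omega:=\mathbb C\setminus\{\zeta\in\mathbb R:|\zeta|\ge b\}$. On $\Omega$, the principal root $z(\zeta):=\sqrt{b^2-\zeta^2}$ is analytic with positive real part. Moreover $\operatorname{Re}z\ge|\operatorname{Im}\zeta|$, because
$$2(\operatorname{Re}z)^2=|b^2-\zeta^2|+b^2-\operatorname{Re}\zeta^2\ge|\zeta|^2-\operatorname{Re}\zeta^2=2(\operatorname{Im}\zeta)^2.$$
For a unit vector $\mathbf e\in\mathbb R^d$, consider
$$F(\zeta):=\hat q(\zeta\mathbf e)\exp\big(b^2-\Lambda_a(z(\zeta))\big).$$
The support of $q$ gives $|\hat q(\zeta\mathbf e)|\le\|q\|_1e^{4a|\operatorname{Im}\zeta|/\pi}$, so $F$ is bounded by Lemma 4(b). At a boundary point $\zeta$, approached from either side, Lemma 4(a) shows that the exponent has limiting real part
$$b^2+\min(\zeta^2-b^2,a^2)=\min(\zeta^2,h^2).$$
Eq. (9) and Lemma 3(c) therefore give $|F|\le h^C$ on $\Omega$.

For real $|\zeta|<b$ we have $\Lambda_a(z(\zeta))\le\Lambda_a(b)$, so $|\hat q(\zeta\mathbf e)|\le h^Ce^{-p}$. For $|\zeta|\ge b$, the same bound follows from Eq. (9) and $p\le b^2$. By Lemma 6(i), the transform of $\tilde g$ is then bounded by $h^Ce^{-p}$ everywhere.

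Apply Fourier inversion, using this bound on $B(2h)$ and Lemma 6(ii) outside it. We obtain $\|\tilde g\|_\infty\le h^Ce^{-p}$, and hence $|g_w(t)|\le h^Ce^{-p}$ for $t\in\mathcal T$. As $w$ was arbitrary, Lemma 1 gives $\sigma_X(t)\le h^Ce^{-p}$. The left side of Eq. (3) completes the proof. □

### A.4 Proof of Proposition 2

Completing the square shows that $K^A_{\mathcal T}[t,t']=\int_AG_tG_{t'}$. This matrix is positive definite, because the $G_t$ are linearly independent on every nonempty open set. Fix $c\in\mathbb R^{\mathcal T}$ and put $\Gamma:=\sum_tc_tG_t$, so that $c^\top K^A_{\mathcal T}c=\int_A\Gamma^2$.

**No data reveal the noise inside $A$.** Let $X_m$ consist of any $m$ points of $\mathcal S^{(m)}$. Fix a nonzero real $\phi\in C_c^\infty(\operatorname{int}A)$, and form $w_\phi$ with $a=h$. Then $w_\phi\to\phi$ in $L^2$. This follows from Lemma 5(iii) on $|\xi|\le h^{1/4}$, and from Lemma 5(i) and the rapid decay of $\hat\phi$ elsewhere.

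Choose $\epsilon>0$ with $\operatorname{supp}\phi+B(\epsilon)\subseteq A$. For large $m$, the set $\operatorname{supp}\phi+B(\rho_m)$ lies within $\rho_m-\epsilon$ of $A$, and so misses $\mathcal S^{(m)}$. By Eq. (8) and rapid decay, $g_{w_\phi}=o(e^{-h^2})$ uniformly on $\mathcal S^{(m)}$. Hence $Q_{X_m}(w_\phi)\to\|\phi\|_2^2$.

Lemma 1 gives $\liminf c^\top\Sigma_{\mathcal T|X_m}c\ge\langle\phi,\Gamma\rangle^2/\|\phi\|_2^2$. The boundary of $A$ is a null set, so taking the supremum over $\phi$ yields
$$\liminf_mc^\top\Sigma_{\mathcal T|X_m}c\ \ge\ c^\top K^A_{\mathcal T}c.\tag{10}$$

**Uncertainty sampling reveals the noise outside $A$.** For large $m$, $\mathcal S^{(m)}$ meets $B(2h^2)$. Take $X_m$ from Lemma 6, and let $w_m$ attain the maximum in Lemma 1. Pass to a subsequence along which $c^\top\Sigma_{\mathcal T|X_m}c$ tends to its limit superior and $w_m$ converges weakly to some $w$. That limit superior equals $\langle w,\Gamma\rangle^2$, and $\|w\|_2\le1$. It suffices to show that $w$ vanishes outside each $H_j$. Then $w$ is supported in $A$, and Cauchy–Schwarz gives
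$$\limsup_mc^\top\Sigma_{\mathcal T|X_m}c\ \le\ c^\top K^A_{\mathcal T}c.\tag{11}$$

Rotate so that $H_j=\{x_1\le\alpha\}$. Let $\tilde g_m$ and $q_m$ be the functions that Lemma 6 associates with $w_m$. Then $q_m$ vanishes for $x_1>\alpha+\rho_m+\eta_m$. Set $a:=\sqrt{h^2-C_0\log h}$, so that $h-a\to0$ and $\|\tilde g_m-q_m\|_2\le e^{-a^2}$. Define $u_m$ by
$$\hat u_m(\xi):=\hat q_m(\xi)\,e^{-\Lambda_a(-i\xi_1)}.$$
We use three properties of this multiplier.

First, its modulus is $e^{\min(\xi_1^2,a^2)}$ by Lemma 4(a). Writing $q_m=\tilde g_m+(q_m-\tilde g_m)$ and using Lemma 6(ii) gives $\|u_m\|_2\le C$.

Second, by Lemma 4(b), it equals $e^{4ia\xi_1/\pi}$ times a function that is bounded and analytic for $\operatorname{Im}\xi_1>0$. The first factor translates by $-2a/\pi$ in $x_1$. By Lemma 3(b), $u_m$ vanishes for
$$x_1>\alpha+\rho_m+\eta_m-2a/\pi=\alpha+o(1).$$

Third, by Lemma 4(b), it converges locally uniformly to $e^{\xi_1^2}$. We also have $q_m\to g_w$ weakly in $L^2$. Indeed, $w\mapsto g_w$ is bounded on $L^2$, the factor $e^{-|x|^2/h^2}$ tends boundedly to $1$, and $\|\tilde g_m-q_m\|_2\to0$. Testing against compactly supported functions of $\xi$ now shows that the bounded sequence $u_m$ converges weakly to $u$, where
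$$\hat u(\xi)=e^{\xi_1^2}\hat g_w(\xi)=(2\pi)^{d/4}e^{-(\xi_2^2+\dots+\xi_d^2)}\hat w(\xi).$$

The limit $u$ vanishes for $x_1>\alpha$. After Fourier transformation in $x_2,\dots,x_d$ only, $u$ and $w$ differ by a nonvanishing factor that does not depend on $x_1$. So $w$ also vanishes for $x_1>\alpha$, which proves Eq. (11).

Eqs. (10) and (11) hold for every $c$. For arbitrary data, every limit point of $\Sigma_{\mathcal T|X_m}$ therefore dominates $K^A_{\mathcal T}$. For uncertainty sampling, $\Sigma_{\mathcal T|X_m}$ converges to $K^A_{\mathcal T}$. Taking determinants completes the proof. □

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Take $\mathcal T=\{0\}$ and a small $\epsilon>0$. Apply Proposition 2 with $A=B(R\pm\epsilon)$ and supports $\mathcal S_{\rho_m+R\pm\epsilon}$. The limits are $-\frac12\log\Pr[|Z|\le2(R\pm\epsilon)]$, which lie strictly on either side of $\tau$. By monotonicity in $\delta$, there is $m_0$ such that, for all $m\ge m_0$,

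- $\mathrm{IG}^*>\tau$ whenever $\delta\le\rho_m+R-\epsilon$, and
- $\mathrm{IG}^*<\tau$ whenever $\delta\ge\rho_m+R+\epsilon$.

For large $\delta$, monotonicity in $m$ gives $m(\delta)>m_0$. Hence
$$\rho_{m(\delta)-1}+R-\epsilon<\delta<\rho_{m(\delta)}+R+\epsilon.$$
Since $\rho_m-\rho_{m-1}\to0$, it follows that $\rho_{m(\delta)}=\delta-R+o(1)$. Finally, $m=\lambda e^{\pi^2\rho_m^2/2}$. For a half-space support, argue in the same way with $A=\{x_1\le R\pm\epsilon\}$. □

*Proof of Corollary 2.* Let $\mathcal S$ be the union of the coalition's supports. Any $m$ points of $\mathcal S$ respect the individual budgets, so the coalition's best IG lies between $\mathrm{IG}^*(\{t\};\mathcal S,m)$ and $\mathrm{IG}^*(\{t\};\mathcal S,nm)$. Since $\rho_{nm}-\rho_m\to0$, Proposition 2 applies to both with $A=\bigcap_{j\in J}H_j$. □

### A.6 Proof of Proposition 3

Fix $t\in\mathcal T_i$ and write $\sigma:=\sigma_{X_{N,m}}(t)$. In every iteration, some feasible tuple contains $t$. That tuple raises agent $i$'s IG by at least $\frac12\log(1+\sigma^2/\lambda)$ and lowers nobody's. The tuple selected by Eq. (2) raises the weighted sum at least as much. Summing over iterations and using Eq. (3),
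$$\frac m{2\beta_i}\log(1+\sigma^2/\lambda)\le\sum_j\mathrm{IG}_{j,m}/\beta_j\le\tfrac12\max_j|\mathcal T_j|\,\log(1+nm/\lambda).$$
Since $\sigma\le1$, this gives $\sigma\le Che^{-h^2}$. The two sides of Eq. (3) now yield $\big|\mathrm{IG}_{i,m}-|\mathcal T_i|h^2\big|\le C\log h$.

Subtracting the upper bound in Proposition 1 proves the second inequality. The last claim follows because $1-\operatorname{sc}$ is concave on $[0,1]$, so that $1-\operatorname{sc}(r)\ge\min(r,1)$. □

### A.7 Assumptions and Limitations

All results concern the squared exponential kernel with known hyperparameters, with $d$, $\lambda$ and the targets fixed. The upper bound in Proposition 1 holds for every support obeying the constraint, whereas the lower bounds on $\mathrm{IG}^*$ use supports that contain half-spaces. For non-singleton targets, the two sides of Proposition 1 can differ by order $h$, against a main term of order $h^2$ when $\delta/\rho_m$ stays below a constant less than one. We have not computed the constants or the rate of convergence in Proposition 2, so the results make no quantitative claim about small budgets.
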